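# On the Tractability of SHAP Explanations under Graphical Models: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The original, conditional SHAP score is tractable for several model families when the features are independent or form a Markov chain. Hardness results are known for naive Bayes and hidden Markov models. We determine exactly which dependency graphs are tractable. The answer is governed by the number $c(G)$ of *regions* of the graph, which are its connected vertex sets when no variable is hidden.

For every class of graphs and every class of models with two mild closure properties, exact SHAP under Markov networks is in FP if and only if expectations are in FP and $c(G)$ is polynomially bounded. This dichotomy is unconditional. Under non-uniform exponential time hypotheses, the bound on $c(G)$ is also necessary for computing the leading bits of the score, and our algorithm for decision trees on graphs of bounded treewidth, which is linear in $c(G)$, has the optimal exponent. We derive explicit classifications for decision trees and weighted automata, and one for Bayesian networks. We also show that two proposed extensions of the Markov chain result, to higher-order chains and to deterministic decomposable circuits, are #P-hard.

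## 1. Introduction

The SHAP score (Lundberg & Lee, 2017) explains a prediction by averaging conditional expectations of the model over coalitions of features. Its complexity is well understood when the features are independent. Van den Broeck et al. (2021) proved that it is then equivalent to computing expectations, and Arenas et al. (2023) gave a polynomial-time algorithm for deterministic decomposable circuits.

For dependent features, the known results concern particular families of distributions. Van den Broeck et al. (2021) gave hardness results for naive Bayes and empirical distributions, and Marzouk et al. (2025) for hidden Markov models. In the other direction, Marzouk & de la Higuera (2024) showed that weighted automata (WAs) and decision trees are tractable under Markov chains. All these distributions are tree-structured and have easy inference, so treewidth does not explain the difference. Marzouk and de la Higuera also suggested that their construction extends to chains of small higher order. They asked which other models are tractable under Markov chains, naming deterministic decomposable circuits as a candidate.

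This article identifies the parameter that separates these cases. Revealing a coalition of features breaks the dependency graph $G$ into components. Let $c(G)$ be the number of vertex sets that can occur as such a component. Our results are the following.

1. **A dichotomy for all graphs and all standard model classes** (section 3). Exact SHAP is in FP if and only if expectations are in FP and $c(G)$ is polynomially bounded. Hidden variables are allowed, and no complexity assumption is used.

2. **The optimal exponent** (section 4). For decision trees on graphs of bounded treewidth, $b$ bits of the score can be computed in time $c(G)\cdot\mathrm{poly}$. On *every* class where $c(G)$ is superpolynomial, a non-uniform ETH excludes polynomial time and a non-uniform SETH excludes time $c(G)^{1-\varepsilon}\cdot\mathrm{poly}$. This holds even if the model reads one feature.

3. **Explicit classifications** (section 5). We characterize the tractable graph classes for decision trees and for WAs. Among minor-closed classes, the naive Bayes star is the only obstruction for decision trees. For Bayesian networks of bounded in-degree, tractability depends only on the skeleton. SHAP is #P-hard under second-order Markov chains. For deterministic decomposable circuits, it is #P-hard under every fixed positive binary chain that is not independent.

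Connected sets have appeared before in algorithms for other Shapley-type values. They govern algorithms for the graph-restricted games of Myerson (1977); see Skibski et al. (2019), and Elkind (2014), who also characterizes the graph families with polynomially many connected sets. Chen et al. (2019) use them to approximate feature attributions, and Witter et al. (2026) compute do-Shapley values in time linear in a related count. Our upper bound applies to models that couple different components, so that the game is not additive over components. Our lower bounds show that the count is unavoidable on every class of graphs, even when the distribution is given explicitly.

## 2. Background

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2, and rationals are written as fractions in binary.

• **Structures and regions.** A *structure* is a graph $G=(V,E)$ with $m=|V|\ge2$ vertices, together with a set of features $[n]\subseteq V$. The other vertices are *hidden*. Every component of $G$ is assumed to contain a feature. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ that are adjacent to $C$.

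**Definition 2.1.** A *region* is a nonempty connected set $C\subseteq V$ with $N(C)\subseteq[n]$. The number of regions is $c(G)$. A class $\mathcal G$ of structures has *few regions* if there is a constant $d$ with $c(G)\le m^d$ for all $G\in\mathcal G$.

The regions are exactly the components of the graphs $G-S$ for $S\subseteq[n]$.

| Distribution | Structure | $c(G)$ |
|---|---|---|
| Independent features | no edges | $n$ |
| Markov chain | path | $n(n+1)/2$ |
| Naive Bayes | star | $2^{n-1}+n-1$ |
| Hidden Markov model | hidden path with pendant features | $2^n$ |

The regions can be listed in time $c(G)\,\mathrm{poly}(m)$. Start from the components of $G$, and repeatedly delete one feature from a listed region and list the resulting components. Regions without features are pairwise disjoint, so there are at most $m-n$ of them. Hence some feature lies in at least $c(G)/m$ regions.

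• **Markov networks.** A Markov network on $G$ over an alphabet $\Sigma$ is a distribution $P(y)\propto\prod_K\psi_K(y_K)$ on $\Sigma^V$. The potentials $\psi_K$ are tables of nonnegative rationals, indexed by cliques $K$ whose size is bounded by a fixed constant. The alphabet is part of the input. $\mathtt{MN}(\mathcal G)$ denotes the networks on structures in $\mathcal G$. Our lower bounds for Markov networks use only positive potentials on vertices and edges.

• **Models.** A model $M$ describes a function $f_M:\Sigma^n\to\mathbb Q$ that can be evaluated in polynomial time. A class $\mathcal M$ is *standard* if models in $\mathcal M$ can be built in polynomial time for the following functions:

1. the *tests* $y\mapsto \mathbf 1[y_t=\sigma]$;
2. the *renamings* $y\mapsto f_M(h(y_1),\dots,h(y_n))$, given $M\in\mathcal M$ and a map $h:\Delta\to\Sigma$.

Examples are the class $\mathtt{DT}$ of decision trees with queries "$y_u\in A$", additive tree ensembles, and weighted context-free grammars. Another is the class $\mathtt{WA}$, whose members compute $\alpha^{T}A_{y_1}\cdots A_{y_n}\beta$.

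• **Complexity hypotheses.** Besides the exponential time hypothesis ETH (Impagliazzo & Paturi, 2001), we use two non-uniform hypotheses. Call $k$-SAT *$\delta$-easy* if an algorithm with advice decides it on $N$ variables in time $2^{\delta N}$ for infinitely many $N$. The advice depends only on $N$, and its length is charged to the running time.

- **nuETH:** for some $\delta>0$, 3-SAT is not $\delta$-easy.
- **nuSETH:** for every $\delta<1$, there is $k$ such that $k$-SAT is not $\delta$-easy.

These are stronger than the usual ETH and SETH. We use them because an arbitrary class $\mathcal G$ may be undecidable or have large gaps between its sizes.

### 2.1 The SHAP score

Let $w\in\Sigma^n$ have positive probability, and write $P(w_S)$ for $P(X_S=w_S)$. Put

$$v(S)=\mathbb E_P[f_M(X_{[n]})\mid X_S=w_S],\qquad \omega(S)=\frac{|S|!\,(n-|S|-1)!}{n!}.$$

The score of feature $i$ is

$$\mathrm{SHAP}(M,w,i,P)=\sum_{S\subseteq[n]\setminus\{i\}}\omega(S)\,\big(v(S\cup\{i\})-v(S)\big).$$

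Here $\omega(S)$ is the probability that $S$ is the set of predecessors of $i$ in a random ordering of the features. Telescoping along the ordering gives

$$\sum_{i\in[n]}\mathrm{SHAP}(M,w,i,P)=f_M(w)-\mathbb E_P[f_M].\tag{1}$$

• **Problem:** $\mathtt{SHAP}(\mathcal M,\mathcal P)$
**Instance:** $M\in\mathcal M$, $P\in\mathcal P$, a word $w$ with $P(w)>0$, and $i\in[n]$
**Output:** $\mathrm{SHAP}(M,w,i,P)$

The problem $\mathtt{SHAP}_\approx$ also receives an integer $b$ in unary, and asks for the score within $2^{-b}$. The problem $\mathtt E(\mathcal M,\mathcal P)$ receives $M,P,w$ and asks for $\mathbb E_P[f_M]$. There, $w$ only witnesses that $P$ is well defined.

## 3. SHAP is in FP exactly when expectations are in FP and regions are few

**Theorem 3.1.** *Let $\mathcal M$ be a standard class of models and $\mathcal G$ any class of structures. Then $\mathtt{SHAP}(\mathcal M,\mathtt{MN}(\mathcal G))$ is in FP if and only if $\mathtt E(\mathcal M,\mathtt{MN}(\mathcal G))$ is in FP and $\mathcal G$ has few regions.*

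For edgeless graphs, this is the equivalence of Van den Broeck et al. (2021) for standard classes. For paths, it determines which standard classes are tractable under Markov chains.

The proof has three steps.

1. We decompose conditional distributions over regions.
2. We express the score through expectations under networks on the *same* graph, with an alphabet $c(G)+1$ times larger.
3. We show that on every graph the exact score can have $c(G)/2m$ bits.

### 3.1 Step 1: A decomposition over regions

No clique meets two components of $G-S$. Given $X_S=w_S$, these components are therefore independent. The law of a component $C$ is proportional to the product of the potentials that meet $C$, with $N(C)$ set to $w$. This law does not depend on $S$, and we call it $P_C$.

Let $\rho(C)>0$ be the probability under $P_C$ that the features in $C$ agree with $w$. Then

$$\frac{P(w)}{P(w_S)}=\prod_{C\text{ component of }G-S}\rho(C).\tag{2}$$

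If $M$ is the test $\mathbf 1[y_t=\sigma]$ with $\sigma\ne w_t$, then $v(S\cup\{t\})=0$. Grouping coalitions by the component of $t$ gives

$$\mathrm{SHAP}(M,w,t,P)=-\sum_{\text{regions }C\ni t}\pi_C\,P_C(X_t=\sigma),\qquad \pi_C=\frac{(a-1)!\,d!}{(a+d)!},\tag{3}$$

where $a=|C\cap[n]|$ and $d=|N(C)|$. Indeed, $\pi_C$ is the probability that $N(C)$ precedes $t$ and the other features of $C$ follow it. The $\pi_C$ sum to 1, and each $n!\,\pi_C$ is a positive integer.

### 3.2 Step 2: From SHAP to expectations on the same graph

For $p\in[0,1]^n$, let

$$\mu_p(S)=\prod_{u\in S}p_u\prod_{u\in[n]\setminus S}(1-p_u),\qquad F(p)=\sum_S\mu_p(S)\,v(S).$$

Let $p^{z,j}$ have $i$-th coordinate $j$ and all other coordinates $z$. The Beta integral gives the formula of Owen (1972):

$$\mathrm{SHAP}(M,w,i,P)=\int_0^1\big(F(p^{z,1})-F(p^{z,0})\big)\,dz.\tag{4}$$

The integrand has degree less than $n$. By interpolation, the score is a linear combination of $2n$ values of $F$, with coefficients computable in time $\mathrm{poly}(n)$.

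The next lemma extends to all graphs the automaton that Marzouk & de la Higuera (2024) built for $1/P(w_S)$ on a path. Let $\mathcal R$ be the set of regions.

**Lemma 3.2.** *Given $P$, $w$, a rational $p$ and the numbers $\rho(C)$, one can construct a Markov network $Q$ on $G$ over $\Sigma\times(\mathcal R\cup\{\emptyset\})$ whose first coordinates have the law*

$$\sum_S\mu_p(S)\,P(\,\cdot\mid X_S=w_S).$$

*The construction also gives a word of positive $Q$-probability. It takes time polynomial in its input and $c(G)$.*

*Proof.* Each vertex $u$ carries a pair $(y_u,L_u)$. Keep the potentials of $P$ on $y$, and multiply them by the following vertex and edge factors.

- If $L_u=\emptyset$, the factor is $p_u\mathbf 1[y_u=w_u]$ for a feature and $0$ for a hidden vertex.
- If $L_u=C$, the factor is $\mathbf 1[u\in C]$. It is multiplied by $1-p_u$ if $u$ is a feature, and by $\rho(C)$ if $u$ is the least vertex of $C$.
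- For each edge $uu'$, in both directions, an indicator enforces the following rule: if $L_u=C$, then $L_{u'}=C$ when $u'\in C$, and $L_{u'}=\emptyset$ otherwise.

Take a labelling of nonzero weight, and let $S=\{u:L_u=\emptyset\}\subseteq[n]$. If $L_u=C$, connectivity forces every vertex of $C$ to have label $C$, and $N(C)\subseteq S$. So $L_u$ is the component of $u$ in $G-S$. Conversely, every $S\subseteq[n]$ defines one labelling of this form.

By (2), the weight of $(y,S)$ is proportional to

$$P(y)\,\mathbf 1[y_S=w_S]\,\mu_p(S)\,\frac{P(w)}{P(w_S)}=P(w)\,\mu_p(S)\,P(y\mid X_S=w_S).$$

The constant $P(w)$ disappears on normalization. The word $w$, with the labels defined by $S=\{u:p_u=1\}$, has positive probability. ∎

### 3.3 Step 3: Many regions force a long output

**Lemma 3.3.** *On every structure $G$ there is a positive binary Markov network, with integer potentials of $O(m^2)$ bits, under which the SHAP score of a test has at least $c(G)/2m$ distinct primes in its reduced denominator.*

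The proof is in appendix A. Exponentially long exact values were observed for Data Shapley by Lyu & Peng (2026). The point here is that the bound holds on every graph.

*Proof of theorem 3.1.* Suppose that $\mathtt E$ is in FP and $\mathcal G$ has few regions. List the regions. We have $\rho(C)=P(w)/P(w_{[n]\setminus C})$. By the chain rule, this is a product of at most $n$ probabilities $P(X_u=w_u\mid X_A=w_A)$. Each is the expectation of a test in a network on $G$, obtained by multiplying the potentials at $A$ by indicators. So all the $\rho(C)$ can be computed.

By lemma 3.2, $F(p)$ is the expectation under $Q$ of the renaming of $M$ by the projection onto $\Sigma$. Formula (4) then gives the score in polynomial time.

Conversely, suppose that $\mathtt{SHAP}$ is in FP. Then $\mathtt E$ is in FP by (1). The instances of lemma 3.3 have length $\mathrm{poly}(m)$, so their outputs do too. Hence $c(G)\le\mathrm{poly}(m)$. ∎

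## 4. The number of regions also governs approximation

Lemma 3.3 concerns the length of the exact answer. We now show that the obstruction remains when only a short answer is requested.

**Theorem 4.1.** *Let $\mathcal M$ be standard, and let $\mathcal G$ be any class that does not have few regions. The following hold for $\mathtt{SHAP}_\approx(\mathcal M,\mathtt{MN}(\mathcal G))$, even when restricted to tests.*

1. *Under nuETH, it has no polynomial-time algorithm.*
2. *Under nuSETH, it has no algorithm running in time $c(G)^\gamma\cdot\mathrm{poly}(\text{input length})$ with $\gamma<1$.*

We first make a SHAP score evaluate a formula on all regions. We then show that the regions of any graph can stand for all assignments of almost $\log c(G)$ variables.

### 4.1 Step 1: A SHAP score evaluates a formula on all regions

For a CNF $\Psi$ with variables indexed by $V$, write $C\models\Psi$ if the indicator vector of $C$ satisfies $\Psi$.

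**Lemma 4.2.** *Given $G$, a feature $t$, a CNF $\Psi$ and $b$ in unary, one can construct in polynomial time a positive network $P$ on $G$, a test $M$ and a word $w$ such that*

$$\Big|\,\mathrm{SHAP}(M,w,t,P)+\sum_{C\ni t,\ C\models\Psi}\pi_C\,\Big|\le2^{-b}.$$

*Proof.* We use a multi-type version of the model of Widom & Rowlinson (1970). Assume that no variable occurs twice in a clause. The *modes* are the clauses of $\Psi$ and one more symbol $*$. Put $s_*(C)=0$, and for a clause $j$ put

$$s_j(C)=1-2\cdot\#\{\text{literals of }j\text{ satisfied by }C\}.$$

Thus $s_j(C)=1$ if $C$ violates $j$, and $s_j(C)\le-1$ otherwise. Each $s_j$ is affine in the indicator vector of $C$. Charging its constant term to $t$, we can write $s_j(C)=\sum_{u\in C}a_{j,u}$ for all $C\ni t$, with integers $-2m-1\le a_{j,u}\le3$.

Let $q$ be the number of clauses plus 3, and set

$$\beta=q2^b,\qquad \eta=q^{-2m}\beta^{-3m-1}.$$

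The alphabet consists of $0$ and the modes. The vertex potentials are $\psi_u(0)=\eta$ and $\psi_u(j)=\beta^{a_{j,u}}$. An edge has potential $\eta$ if its ends carry two different modes, and $1$ otherwise. Take $w=0^n$ and the test $\mathbf 1[y_t=*]$.

Fix a region $C\ni t$. In $P_C$, the edges leaving $C$ contribute 1. The assignment that is constantly equal to a mode $j$ has weight $\beta^{s_j(C)}$. Since $C$ is connected, every other assignment contains a factor $\eta$. Their total weight is at most $q^m\eta\beta^{3m}\le1/\beta$.

If $C\models\Psi$, the constant assignment $*$ has weight 1, and all others together weigh at most $q/\beta$. So $P_C(X_t=*)\ge1-2^{-b}$.

Otherwise the total weight is at least $\beta$, while the assignments with $X_t=*$ weigh at most 2. So $P_C(X_t=*)\le2^{-b}$. Now apply (3). ∎

### 4.2 Step 2: Regions encode all truth assignments

**Lemma 4.3.** *For every $k$ and $\varepsilon\in(0,1)$ there is $K$ with the following property. Suppose $c=c(G)\ge m^K$, and let $\mathcal F$ be a family of at least $c/2m$ regions containing a feature $t$. Then there are an integer $N\ge(1-\varepsilon)\log c$ and advice of length $O(c^\varepsilon)$, from which every $k$-CNF $\varphi$ on $N$ variables is transformed in time $O(c^\varepsilon)$ into a CNF $\Psi$ such that:*

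- *if $\varphi$ is satisfiable, some member of $\mathcal F$ satisfies $\Psi$;*
- *if $\varphi$ is unsatisfiable, so is $\Psi$.*

The proof is in appendix B.

*Proof of theorem 4.1.* Suppose an algorithm runs in time $c(G)^\gamma(\text{input length})^d$, with $0\le\gamma<1$. Fix $k$ and $\varepsilon$, and take $K\ge1/\varepsilon$ as in lemma 4.3. The class contains structures with $c\ge m^K$ and $c$ arbitrarily large.

For such a structure, choose a feature $t$ that lies in at least $c/m$ regions, and let $\mathcal F$ be those regions. Add $G$ and $t$ to the advice. Given $\varphi$, apply lemma 4.3, and then lemma 4.2 with $2^{-b}\le1/(8\,n!)$ and $b=O(m^2)$.

The sum in lemma 4.2 is $0$ if $\varphi$ is unsatisfiable and at least $1/n!$ otherwise. So one call to the algorithm decides $\varphi$. The instance has length $c^{O(\varepsilon)}$, with an absolute implied constant. For infinitely many $N$, we thus decide $k$-SAT in time

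$$c^{\gamma+O(d\varepsilon)}\le2^{(\gamma+O(d\varepsilon))N/(1-\varepsilon)}.$$

For small $\varepsilon$ this contradicts nuSETH. If $\gamma=0$, it contradicts nuETH. ∎

### 4.3 A matching algorithm

**Proposition 4.4.** *If $\mathcal G$ has bounded treewidth, then $\mathtt{SHAP}_\approx(\mathtt{DT},\mathtt{MN}(\mathcal G))$ can be solved in time $c(G)\cdot\mathrm{poly}(\text{input length})$.*

The proof is in appendix C. Under nuSETH, the exponent 1 of $c(G)$ is therefore optimal on every such class that does not have few regions.

## 5. Decision trees, weighted automata and circuits

### 5.1 The tractable structures for decision trees and WAs

Let $G^+$ be $G$ with the edges $\{u,u+1\}$, $u\in[n-1]$, added. These edges record the order in which a WA reads the features.

**Theorem 5.1.** *Assume ETH, and let $\mathcal G$ be any class of structures.*

1. *$\mathtt{SHAP}(\mathtt{DT},\mathtt{MN}(\mathcal G))$ is in FP if and only if $\mathcal G$ has few regions and bounded treewidth.*
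2. *$\mathtt{SHAP}(\mathtt{WA},\mathtt{MN}(\mathcal G))$ is in FP if and only if $\mathcal G$ has few regions and the graphs $G^+$ have bounded treewidth.*

*Under nuETH, the same equivalences hold for $\mathtt{SHAP}_\approx$.*

*Proof.* The probability of a leaf of a decision tree is a ratio of two sums of products on $G$. For a WA, attach to each feature the states before and after it is read. The expectation is then such a ratio on $G^+$. Under bounded treewidth, variable elimination evaluates these sums in polynomial time, and theorem 3.1 applies.

Few regions are necessary by theorems 3.1 and 4.1. For treewidth we use a theorem of Marx (2010), in the form of Cohen-Addad et al. (2021, Theorem 2.7):

> Under ETH there is $\alpha>0$ such that, for every fixed graph of treewidth $\tau\ge2$, binary constraint satisfaction on that graph with domain $D$ cannot be decided in time $O(|D|^{\alpha\tau/\log\tau})$.

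Take such an instance on $G$, or on $G^+$ in the case of WAs. Let $\Sigma=D\cup\{0\}$, with $0$ a new symbol, and let $\eta=|\Sigma|^{-2m}/2$. Each edge of $G$ has potential 1 on $(0,0)$ and on its allowed pairs, and $\eta$ elsewhere. The total weight lies between $1$ and $|\Sigma|^m$.

The decision tree accepts when no feature is $0$. The WA also checks the constraints on the edges $\{u,u+1\}$, using $O(n|D|)$ states.

If the instance is satisfiable, the expectation is at least $|\Sigma|^{-m}$. Otherwise every accepted assignment has a factor $\eta$, because every component of $G$ contains a feature. The expectation is then at most $|\Sigma|^{-m}/2$.

By (1), a polynomial-time algorithm for $\mathtt{SHAP}_\approx$ separates these cases in time $|D|^{O(1)}$ for each fixed $G$, with an exponent independent of $G$. So the treewidth is bounded. ∎

For paths, part 2 recovers the theorem of Marzouk & de la Higuera (2024). It also covers cycles and any fixed number of interleaved independent chains.

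### 5.2 Stars and second-order chains are #P-hard

In this subsection no vertex is hidden, and no exponential time hypothesis is used.

**Lemma 5.2.** *Given $G$ and a connected set $C_0$ with at least $2N$ neighbours, counting the solutions of a CNF $\varphi$ on $N$ variables reduces in polynomial time to $\mathtt{SHAP}_\approx$ for a test on $G$.*

*Proof.* Keep a spanning tree of $C_0$ and one edge to each of $2N$ neighbours. A network on this subgraph is a network on $G$. Pair up the neighbours as the literals of $\varphi$. Let $\Psi$ say that $C\supseteq C_0$, that $C$ contains exactly one literal of each pair, and that these literals satisfy $\varphi$.

The regions of the subgraph that satisfy $\Psi$ correspond to the solutions of $\varphi$. For $t\in C_0$, they all have the same known weight $\pi_C\ge1/n!$ by (3). Apply lemma 4.2 and round. ∎

**Corollary 5.3.** *Let $\mathcal G$ be minor-closed. If $\mathcal G$ omits some star, then $\mathtt{SHAP}(\mathtt{DT},\mathtt{MN}(\mathcal G))$ is in FP. Otherwise even $\mathtt{SHAP}_\approx(\mathtt{DT},\mathtt{MN}(\mathcal G))$ is #P-hard.*

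*Proof.* Suppose the star with $\ell+1$ leaves is omitted. Then every connected set has at most $\ell$ neighbours. Such a set is determined by its neighbours and one of its vertices, so $c(G)\le m^{\ell+1}$.

Order each component as $u_1,u_2,\dots$ so that every prefix is connected. The bags $\{u_j\}\cup N(\{u_1,\dots,u_j\})$ show that the treewidth is at most $\ell$. The algorithmic direction of theorem 5.1 now applies. If all stars are present, use lemma 5.2. ∎

As in Marzouk & de la Higuera (2024), the transition tables of a chain may depend on the position.

**Corollary 5.4.** *Under positive second-order Markov chains, $\mathtt{SHAP}_\approx$ is #P-hard for tests. Over the binary alphabet, the exact score can have $2^{\Omega(n)}$ bits on inputs of length $\mathrm{poly}(n)$.*

*Proof.* Join positions at distance at most 2. A positive network on this graph is a second-order chain, whose tables are computed by variable elimination. The odd positions form a connected set with $\lfloor n/2\rfloor$ neighbours, so $c(G)\ge2^{\lfloor n/2\rfloor}$. Apply lemmas 5.2 and 3.3. ∎

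The suggested extension of the Markov chain algorithm to higher orders thus fails already at order two.

### 5.3 Circuits are tractable only under independent chains

A Boolean circuit is *deterministic* if the inputs of each OR gate are mutually exclusive. It is *decomposable* if the inputs of each AND gate use disjoint variables.

**Theorem 5.5.** *Fix a homogeneous Markov chain on $\{0,1\}$ with positive rational initial law and positive rational transition matrix $T$. SHAP for deterministic decomposable circuits under this chain is in FP if the two rows of $T$ are equal, and is #P-hard otherwise.*

*Proof.* Equal rows make the features independent, and the algorithm of Arenas et al. (2023) applies.

Otherwise $\det T\ne0$. The matrix $W(x,y)=T(0,x)\,T(x,y)\,T(y,0)$ is then positive, symmetric and of rank 2. For every such matrix, computing

$$Z_W(H)=\sum_{\sigma:V(H)\to\{0,1\}}\ \prod_{uu'\in E(H)}W(\sigma_u,\sigma_{u'})$$

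from a graph $H$ is #P-hard (Bulatov & Grohe, 2005). We may assume that $H$ has no isolated vertex.

Use one initial bit, followed by three bits per edge of $H$: one for each endpoint, and then a separator. The circuit requires the initial bit and all separators to be $0$. It also requires, for each vertex of $H$, that all bits belonging to that vertex be equal.

These conditions use disjoint variables, and each equality condition is an OR of two exclusive conjunctions. So the circuit is deterministic and decomposable. Its expectation is $P(X_1=0)\,Z_W(H)$, which (1) recovers from the scores. ∎

### 5.4 Bayesian networks

Let $\mathcal D$ be a class of directed acyclic graphs with bounded in-degree and no hidden vertices. Let $\mathtt{BN}(\mathcal D)$ be the Bayesian networks on them, given by rational tables. The *skeleton* is the underlying undirected graph.

Converting a Bayesian network to a Markov network adds edges between parents, which can increase the number of regions exponentially. It is the skeleton that decides tractability.

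**Theorem 5.6.** *Assume nuETH. Then $\mathtt{SHAP}(\mathtt{DT},\mathtt{BN}(\mathcal D))$ is in FP if and only if the skeletons have few regions and bounded treewidth. The same holds for $\mathtt{SHAP}_\approx$.*

The proof is in appendix D.

## 6. Conclusion

Under a Markov network, exact SHAP is tractable precisely when expectations are tractable and the graph has few regions. A path has quadratically many regions, while stars, hidden paths and second-order chains have exponentially many. This accounts for the contrast between the earlier positive and negative results.

The lower bound for exact computation is unconditional and holds over the binary alphabet. The lower bounds of section 4 use growing alphabets and exponentially small error. They do not address approximation over a fixed alphabet, nor sampling methods whose cost is polynomial in the inverse error. Bayesian networks with hidden vertices or unbounded in-degree are not classified here.

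## A. Proof of lemma 3.3

Choose a feature $t$ that lies in $J\ge c(G)/m$ regions. Below, $C$ and $C'$ range over these regions. Take $w=0^n$ and the test $\mathbf 1[y_t=1]$. Set $\psi_t(1)=\lambda$ and $\psi_e(1,1)=\theta_e$ for each edge $e$. All other entries are 1. Then

$$P_C(X_t=1)=\frac{\lambda A_C}{\lambda A_C+B_C},\qquad A_C=\sum_{t\in U\subseteq C}\ \prod_{e\subseteq U}\theta_e,\qquad B_C=\sum_{U\subseteq C\setminus\{t\}}\ \prod_{e\subseteq U}\theta_e.$$

• **Making the ratios $A_C/B_C$ distinct.** Let $C\ne C'$, say $C\not\subseteq C'$. There is a path $t=u_0,\dots,u_k$ in $C$ whose only vertex outside $C'$ is $u_k$. Put $\theta_e=2$ on this path and $\theta_e=1$ elsewhere. The two ratios become $r_k$ and $r_{k-1}$, where

$$r_0=1,\qquad r_{j+1}=\frac{1+2r_j}{1+r_j}.$$

This sequence is strictly increasing. So $\Delta_{C,C'}=A_CB_{C'}-A_{C'}B_C$ is a nonzero polynomial in $\theta$.

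The product of these polynomials over unordered pairs has degree less than $4^m$ in each variable. It is therefore nonzero at some $\theta\in[4^m]^E$. Fix this $\theta$, and divide each pair $(A_C,B_C)$ by its greatest common divisor. The resulting integers have $O(m^3)$ bits, and their determinants $\Delta_{C,C'}$ are still nonzero.

• **A condition for a private prime.** By (3),

$$R:=n!\,(1+\mathrm{SHAP})=\sum_C\frac{k_C}{D_C},\qquad k_C=n!\,\pi_CB_C,\qquad D_C=\lambda A_C+B_C.$$

Let $Q_C=k_C\prod_{C'\ne C}|\Delta_{C,C'}|$. This positive integer does not depend on $\lambda$.

Suppose $D_C\nmid Q_C$. Choose a prime $p$ with $\nu_p(D_C)>\nu_p(Q_C)$, where $\nu_p$ is the $p$-adic valuation. For $C'\ne C$ we have $A_CD_{C'}-A_{C'}D_C=\Delta_{C,C'}$ and $\nu_p(D_C)>\nu_p(\Delta_{C,C'})$. Hence $\nu_p(D_{C'})\le\nu_p(\Delta_{C,C'})$, and

$$\nu_p(k_C/D_C)<-\nu_p(\Delta_{C,C'})\le\nu_p(k_{C'}/D_{C'}).$$

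So the term of $C$ is the unique term of least valuation, and that valuation is negative. Thus $p$ divides the denominator of $R$, and hence that of the score. By uniqueness, different regions give different primes.

• **Choosing $\lambda$.** Take $Y=2^{O(m)}$ with $Y\ge2$ and $Y\ge\log Q_C$ for all $C$. Let $L=2^{\lceil2(\log Y)^2+4\rceil}\ge Y$, and draw $\lambda$ uniformly from $\{L+1,\dots,2L\}$.

Since $A_C$ and $B_C$ are coprime, a prime power $p^j$ divides $D_C$ with probability at most $p^{-j}+1/L$. We also have $\sum_{p^j\mid Q_C}\log p=\log Q_C\le Y$. Splitting the prime powers at $Y$ gives

$$\mathbb E\log\gcd(D_C,Q_C)\le\sum_{p^j\mid Q_C}\Big(\frac1{p^j}+\frac1L\Big)\log p\le\sum_{2\le x\le Y}\frac{\log Y}{x}+1+1\le(\log Y)^2+2.$$

If $D_C\mid Q_C$, this logarithm exceeds $\log L$. By Markov's inequality, that happens with probability at most $1/2$. So for some $\lambda$, at least $J/2$ regions give a private prime. This $\lambda$ has $O(m^2)$ bits. ∎

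## B. Proof of lemma 4.3

We first give connected sets short codes. We then split the vertices into a constant number of blocks, and hash each block separately.

### B.1 A short local code for connected sets

Let $H$ be a connected graph on at most $m$ vertices, none hidden, and let $t$ be a vertex. Put

$$\Lambda=\max\{1,\ \max_T\log c(T)\},$$

where $T$ ranges over the spanning trees of $H$. Note that $c(T)\le c(H)$.

**Lemma B.1.** *The vertices of $H$ can be partitioned so that each part $e$ has a prefix-free binary code for the sets $C\cap e$, where $C\ni t$ is connected. Every codeword has length at most $2\log m+4$. The codewords of any one $C$ have total length at most $81\Lambda$.*

*Proof.* We may assume that $H$ has at least three vertices. We use the following fact.

(★) *If $C_0$ is connected and $e_1,\dots,e_d$ are disjoint paths outside $C_0$, each with an end adjacent to $C_0$, then $\sum_j\log(|e_j|+1)\le\Lambda$.*

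Here $|e_j|$ counts vertices. To see (★), attach the paths to a spanning tree of $C_0$ and extend the result to a spanning tree $T$ of $H$. The union of $C_0$ with any initial segments of the paths is connected in $T$.

• **Few vertices have degree other than 2.** This is known (Bankevich & Karpov, 2012); we include a short argument. By (★), every spanning tree has at most $\Lambda$ leaves. In particular, $H$ has at most $\Lambda$ vertices of degree 1.

A tree has $2+\sum_u\max(\deg u-2,0)$ leaves, and every forest in $H$ extends to a spanning tree. So this sum is at most $\Lambda$ for every forest in $H$.

Take a maximal family of vertex-disjoint three-leaf stars. It has at most $\Lambda$ members, so it covers a set $W$ of at most $4\Lambda$ vertices. Let $R$ be the set of vertices outside $W$ of degree at least 3. By maximality, each has a neighbour in $W$. Joining each to one such neighbour gives a forest, so $|R|-2|W|\le\Lambda$ and $|R|\le9\Lambda$.

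Call $t$ and the vertices of degree other than 2 *anchors*. There are at most $15\Lambda$ anchors.

• **There are few threads.** Deleting the anchors leaves disjoint paths, called *threads*, whose ends are adjacent to anchors. The anchors, together with fewer than $15\Lambda$ suitable threads, form a connected set. By (★), at most $\Lambda$ threads remain. So there are at most $16\Lambda$ threads.

• **The code.** The parts are the single anchors and the threads. An anchor costs one bit. A connected set $C\ni t$ meets a thread $e$ in a prefix and a suffix. Use two bits to say whether $C\cap e$ is empty, full or partial. In the partial case, also write the two lengths, using $2\lceil\log|e|\rceil$ bits.

A path in $C$ cannot traverse a partial thread. Removing the partial threads from $C$ therefore leaves a connected set, and each of them has an end adjacent to that set. By (★), the sum of $\log|e|$ over partial threads is at most $\Lambda$. The total length is at most $15\Lambda+4\cdot16\Lambda+2\Lambda=81\Lambda$. ∎

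### B.2 Blocks with few traces

Let $H$ be the graph on the features in the component of $t$, in which two features are adjacent if $G$ joins them by a path with no internal feature. The map $C\mapsto C\cap[n]$ is a bijection from the regions of this component that contain a feature to the connected sets of $H$. Its inverse adds the adjacent components of $G-[n]$. We may thus regard $\mathcal F$ as a family of connected sets of $H$, and $\Lambda\le\log c$.

Fix an integer $B$, and order the parts given by lemma B.1. For each $C\in\mathcal F$, cut this list greedily into $B$ consecutive, possibly empty intervals, each with code length at most

$$\ell=\frac{81\log c}{B}+2\log m+4.$$

There are at most $(2m)^B$ ways to cut. The most frequent one gives blocks $V_1,\dots,V_B$ and a subfamily $\mathcal F_B$ with

$$|\mathcal F_B|\ge c/(2m)^{B+1}.$$

Let $T_j=\{C\cap V_j:C\in\mathcal F_B\}$. A concatenation of prefix-free codes is prefix-free, so $|T_j|\le2^\ell=16m^2c^{81/B}$. We view $\mathcal F_B$ as a subset of $T_1\times\dots\times T_B$.

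### B.3 Hashing onto a cube

This step follows the idea of extraction from block sources, which goes back to Chor & Goldreich (1988).

For $j=B,\dots,1$, group the prefixes of length $j-1$ of the tuples in $\mathcal F_j$ by the value of $\lfloor\log(\text{number of extensions in }\mathcal F_j)\rfloor$. There are at most $2m$ groups. Let $\mathcal F_{j-1}$ be the group that accounts for the most tuples. Its members have between $d_j$ and $2d_j$ extensions, for some $d_j\ge1$. So $|\mathcal F_{j-1}|\ge|\mathcal F_j|/(4md_j)$. Since $|\mathcal F_0|=1$,

$$\prod_jd_j\ge|\mathcal F_B|/(4m)^B.$$

Let $N_j=\max\{0,\lfloor\log(d_j/2m)\rfloor\}$, so that $2^{N_j}\ge d_j/4m$. There is a map $h_j:T_j\to\{0,1\}^{N_j}$ that takes every value on the extensions of each member of $\mathcal F_{j-1}$. This is trivial if $N_j=0$. Otherwise, a random map misses a given value on the extensions of a given prefix with probability at most $\exp(-2m)$. There are at most $4^m$ such pairs, and $4^m\exp(-2m)<1$.

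Choosing one block after another shows that $h=(h_1,\dots,h_B)$ maps $\mathcal F_B$ onto $\{0,1\}^N$, where $N=\sum_jN_j$. Moreover,

$$2^N\ge\frac{c}{(2m)^{B+1}(4m)^{2B}}.\tag{5}$$

### B.4 The formula

The advice consists of the blocks, the sets $T_j$ and the tables of the $h_j$. Given $\varphi$, impose these constraints on a set $C$:

- $C\cap V_j\in T_j$ for every $j$;
- for each clause of $\varphi$, the traces of $C$ on the at most $k$ blocks that produce its variables lie in their sets $T_j$, and their images satisfy the clause.

A set meeting all constraints is mapped by $h$ to a solution of $\varphi$. Conversely, every solution is the image of a member of $\mathcal F_B$, and that member meets all constraints.

Each constraint is a list of at most $2^{k\ell}$ allowed bit strings, of a common length at most $m$. Forbidding every minimal prefix that extends to no allowed string expresses it with at most $m2^{k\ell}+1$ clauses. Let $\Psi$ be the conjunction of all these clauses.

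Since $N\le m$, the formula $\varphi$ has $m^{O(k)}$ distinct clauses. The advice length and the running time are therefore $O\big(c^{O(k/B)}m^{O(k)}\big)$. Choose $B$ large in terms of $k$ and $\varepsilon$, and then $K$ large. Both quantities become $O(c^\varepsilon)$, and (5) gives $N\ge(1-\varepsilon)\log c$. ∎

## C. Proof of proposition 4.4

We run a subset transform restricted to connected sets, in the spirit of Björklund et al. (2008).

By linearity, it suffices to treat the indicator of one leaf, at a precision increased by the input length. This indicator has the form $\prod_ug_u(y_u)$, with each $g_u$ taking values in $\{0,1\}$. For each region $C$, compute by variable elimination

$$F_0(C)=\mathbb E_{P_C}\prod_{u\in C\cap[n]}g_u(X_u).$$

For $j=1,\dots,n$, set $F_j(C)=F_{j-1}(C)$ if $j\notin C$. Otherwise set

$$F_j(C)=(1-p_j)F_{j-1}(C)+p_j\,g_j(w_j)\prod_{C'\text{ component of }C\setminus\{j\}}F_{j-1}(C').$$

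Let $S\subseteq C\cap[j]$ contain each $u$ independently with probability $p_u$. By induction on $j$, $F_j(C)$ is the expectation of

$$\prod_{u\in S}g_u(w_u)\prod_{C'\text{ component of }C\setminus S}F_0(C').$$

The inductive step conditions on whether $j\in S$, and uses that the choices in different components are independent. By section 3.1, $F(p)$ is the product of $F_n(C)$ over the components $C$ of $G$.

The recursion uses $c(G)\,\mathrm{poly}(m)$ operations on numbers in $[0,1]$. If each table entry is rounded down to $b'$ bits, the final error is at most $(m+1)^{n+2}2^{-b'}$. The coefficients obtained from (4) have $\mathrm{poly}(n)$ bits, so a polynomial $b'$ suffices. ∎

## D. Proof of theorem 5.6

Let $D\in\mathcal D$ have skeleton $G$, so that $m=n$. A *piece* is a connected subgraph of $D$, not necessarily induced.

For a coalition $S$, let $\mathrm{An}(S)$ consist of $S$ and its ancestors. Let $D_S$ be the subgraph induced on $\mathrm{An}(S)$, with all arcs whose tail is in $S$ deleted. Its sinks are exactly the vertices of $S$. Summing out the non-ancestors gives

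$$P(w_S)=\prod_{\Gamma\text{ component of }D_S}z(\Gamma),\qquad z(\Gamma)=\sum_y\ \prod_{u\in\Gamma}P(y_u\mid y_{\mathrm{pa}(u)}).\tag{6}$$

The sum ranges over the values of the non-sinks of $\Gamma$, with all other variables set to $w$. Since $P(w)>0$, we have $z(\Gamma)>0$ for every piece.

### D.1 The algorithm

• **There are $c(G)^{O(1)}$ pieces.** Fix the vertex set $C$ of a piece $\Gamma$ and a vertex $t\in C$. Use the anchors and threads of lemma B.1 in the component of $t$. Since in-degrees are bounded, there are $O(\Lambda)$ edges between anchors.

For each thread $e$, at most one of its $|e|+1$ incident edges lies in $G[C]$ but not in $\Gamma$. Otherwise a vertex of $C$ would be cut off from $t$. The threads that miss an edge cannot be traversed in $\Gamma$, so (★) bounds the product of their values $|e|+1$ by $2^\Lambda$.

Hence $C$ is the vertex set of $2^{O(\Lambda)}\le c(G)^{O(1)}$ pieces. All pieces can be listed by adding one arc at a time.

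• **A local labelling.** Label each vertex with $\emptyset$ or with a piece containing it. For every arc $(u,u')$, require the following.

1. If the label of $u$ or of $u'$ contains the arc, the two labels are equal.
2. If the label of $u'$ is a piece that does not contain the arc, then $u$ is a sink of its own label.

Let $S$ be the set of vertices that are sinks of their labels. By rule 1, a piece that is used labels all its vertices. The vertices labelled by pieces are closed under taking parents, and each has a directed path to $S$. So they form $\mathrm{An}(S)$.

An arc into $\mathrm{An}(S)$ lies in a label exactly when its tail is not in $S$. The labels are therefore the components of $D_S$. Conversely, these components satisfy both rules. Thus labellings correspond bijectively to coalitions.

By (6), for the indicator $f$ of a leaf,

$$F(p)=\sum_{y,\ \text{labellings}}f(y)\,P(y)\,\mathbf 1[y_S=w_S]\,\mu_p(S)\prod_\Gamma z(\Gamma)^{-1}.$$

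Charge $z(\Gamma)^{-1}$ to the least vertex of $\Gamma$. Every factor then involves only a vertex and its parents. Adding the parents of each vertex to the bags that contain it keeps the width of a tree decomposition of $G$ bounded. Variable elimination therefore computes each $z(\Gamma)$, and then $F(p)$, in polynomial time. Formula (4) gives the score.

### D.2 Bounded treewidth is necessary

Take a binary constraint satisfaction instance on $G$. Let $\Sigma$ be its domain together with a new symbol $0$. Each vertex draws a uniform value in $\Sigma$, and replaces it by $0$ if it violates a constraint with a nonzero parent.

The word $0^n$ has positive probability. The probability that no feature is $0$ equals the number of solutions divided by $|\Sigma|^n$. We conclude by (1) and Marx's theorem, as in theorem 5.1.

### D.3 Few regions are necessary

By lemma B.1, $c(G)\le n2^{81\Lambda}$, where $\Lambda$ is the largest value over the components of $G$. So if the skeletons do not have few regions, neither do their spanning forests.

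Keep only the arcs of a spanning forest with $c\ge n^K$ regions. Every connected set with at least two vertices induces a subgraph with a non-sink. Some vertex $t$ is therefore a non-sink in at least $(c-n)/n\ge c/2n$ connected sets. Apply lemma 4.3 to this family $\mathcal F$ to obtain $\Psi$.

• **The network.** Use the modes and the numbers $a_{j,u},q,\beta,\eta$ of lemma 4.2. Add a symbol $\bot$, and let $\kappa=\beta^{-4}/2q$. A mode $j$ is *compatible* at $u$ if every parent of $u$ has value $0$ or $j$. Given its parents, the vertex $u$ takes:

- each compatible mode $j$ with probability $\kappa\beta^{a_{j,u}}$;
- the value $0$ with $\eta$ times the sum of these probabilities;
- the value $\bot$ with the remaining probability.

The word $w=0^n$ has positive probability. The model is the test $\mathbf 1[y_t=*]$.

• **Its conditional expectations.** Let $t\notin S$. If $t\notin\mathrm{An}(S)$, then $v(S)\le\kappa\beta^3\le2^{-b}$.

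Otherwise, let $\Gamma$ be the component of $t$ in $D_S$, with vertex set $C$ and $d$ sinks. The conditional law of its non-sinks is proportional to the terms of $z(\Gamma)$. A nonzero term contains no $\bot$, since $\bot$ would propagate to a sink.

If no non-sink has value $0$, then adjacent non-sinks share a mode, and so do the parents in $\Gamma$ of any sink. By connectivity, all non-sinks share one mode $j$, and the term equals $\eta^d\kappa^{|C|}\beta^{s_j(C)}$. All other terms together weigh at most

$$q^n\eta^{d+1}\kappa^{|C|}(q\beta^3)^n\le\eta^d\kappa^{|C|}/\beta.$$

As in lemma 4.2, $v(S)$ is within $2^{-b}$ of $\mathbf 1[C\models\Psi]$.

• **Every $C\in\mathcal F$ occurs.** Let $S$ consist of the sinks of the subgraph induced on $C$, together with the parents of $C$ that lie outside $C$. Then $t\notin S$. In a forest, a child of $C$ that lies outside $C$ is not in $\mathrm{An}(S)$. So the component of $t$ in $D_S$ has vertex set $C$.

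It follows that $-\mathrm{SHAP}(M,w,t,P)$ is at least $1/n!-2^{-b}$ if $\varphi$ is satisfiable, and at most $2^{-b}$ otherwise. The running-time calculation of theorem 4.1 shows that a polynomial-time algorithm for $\mathtt{SHAP}_\approx$ would contradict nuETH. ∎
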